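# A Short Proof of the Linear Convergence of ADMM for Structured Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Zeng and Zhang (2020) proved that the original, linearized and proximal versions of the alternating direction method of multipliers (ADMM) converge linearly on a class of structured models that need not be strongly convex or polyhedral. Their proof treats the three versions separately. We give one short proof for all of them. The classical energy inequality already bounds the error in the argument of the loss function. When this term is kept, the iterates nearly solve a system in which the loss does not appear. Hoffman's bound, or the assumed calmness, then gives the rate. The argument also removes some of the rank and definiteness assumptions.

**Keywords:** Convex programming, alternating direction method of multipliers, linear convergence, Hoffman's bound, calmness.

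## 1. Introduction

The problem studied here is

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

with $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, and $f,g$ closed proper convex functions. We analyze the proximal ADMM with the step size of Fortin and Glowinski (1983).

**Algorithm 1 (PADMM-FG).** Fix $\beta>0$, $G_1,G_2\succeq0$, $\gamma\in(0,\frac{1+\sqrt5}{2})$ and a starting point. For $k\ge0$, set

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ f(x)-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2,\\
y^{k+1}&\in\arg\min_y\ g(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|Ax^{k+1}+By-b\|^2+\tfrac12\|y-y^k\|_{G_2}^2,\\
\lambda^{k+1}&=\lambda^k-\gamma\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\tag{2}$$

The *original ADMM* has $G_1=0$, $G_2=0$ and $\gamma=1$. The *linearized ADMM* has $G_1=\tau I-\beta A^TA$ with $\tau>\beta\|A^TA\|$, $G_2=0$ and $\gamma=1$. We write

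$$u=(x,y,\lambda),\qquad Q_1=\beta A^TA+G_1,\qquad Q_2=\beta B^TB+G_2 .$$

The set $\Omega^*$ of Karush–Kuhn–Tucker (KKT) points is the zero set of

$$T_{KKT}(u)=\big(\partial f(x)-A^T\lambda,\ \partial g(y)-B^T\lambda,\ Ax+By-b\big).$$

### 1.1. State-of-the-art

Linear rates for ADMM are known in the following scenarios, among others.

- **(S1)** Strong convexity and smoothness hold, usually with a rank condition (Deng and Yin, 2016).
- **(S2)** The dual step is sufficiently small and suitable error bounds hold (Hong and Luo, 2017).
- **(S3)** Both $f$ and $g$ are piecewise linear-quadratic (Yang and Han, 2016; van Treek et al., 2025).
- **(S4)** The KKT mapping is metrically subregular. Han et al. (2017) treat (2) under definiteness conditions such as $Q_1,Q_2\succ0$. Jin (2023) treats $\gamma=1$ with arbitrary $G_1,G_2\succeq 0$. Ding et al. (2026) give a concise analysis and obtain subregularity from strict complementarity and a growth condition.

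Yuan et al. (2020) established linear convergence for the structured models below, without strict complementarity. They pass to Douglas–Rachford splitting for the original ADMM, to the primal-dual hybrid gradient method for the linearized ADMM, and to the theorem of Han et al. (2017) for PADMM-FG. Each route needs its own chain of calmness results. We know of no other proof of their full result.

### 1.2. Motivating Examples

Typical choices of $f$ are the least-squares, logistic and Poisson losses with an arbitrary design matrix. The $\ell_1$, elastic net, fused LASSO and OSCAR regularizers are *piecewise linear-quadratic*: the domain is a finite union of polyhedra, on each of which the function is a polynomial of degree at most two. The $\ell_{1,q}$ and sparse-group LASSO regularizers are special cases of

$$g(y)=\mu\|y\|_1+\sum_{J\in\mathcal J}\omega_J\|y_J\|_q,\qquad \mu,\omega_J\ge0,\quad 1\le q\le2, \tag{3}$$

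where $\mathcal J$ is a partition of the coordinates.

### 1.3. Setting for Discussion

The following assumptions are those of Yuan et al. (2020). The first two are in force throughout.

**Assumption 1.1.** $\Omega^*\neq\varnothing$.

**Assumption 1.2 (Structure of $f$).** We have $f(x)=h(Lx)+\langle c,x\rangle$, where $h$ is closed proper convex and $U=\operatorname{int}\operatorname{dom}h$ meets the range of $L$. The function $h$ is strongly convex on each compact convex subset of $U$. Its gradient exists and is locally Lipschitz on $U$, and $\|\nabla h\|\to\infty$ at boundary points of $U$.

A set-valued map $\Phi$ is *calm* at $(\bar p,\bar z)\in\operatorname{gph}\Phi$ if there is $C$ such that $\operatorname{dist}(z,\Phi(\bar p))\le C\|p-\bar p\|$ for all $(p,z)\in\operatorname{gph}\Phi$ near $(\bar p,\bar z)$. Put $\phi(\lambda)=g^*(B^T\lambda)$, and define the saddle-point set

$$W=\{(x,\lambda): A^T\lambda\in\partial f(x),\ b-Ax\in\partial\phi(\lambda)\}.$$

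**Assumption 1.3 (Structured subregularity at $(\bar x,\bar\lambda)\in W$).** The map $\partial\phi$ is calm at $(\bar\lambda,b-A\bar x)$, and the map

$$X(p)=\{x: Lx-L\bar x=p,\ b-Ax\in\partial\phi(\bar\lambda)\}$$

is calm at $(0,\bar x)$.

This is the form used in Theorems 45 and 46 of Yuan et al. (2020); their Assumption 1.4 prints it without $b$ and with one sign reversed. As in their Theorems 55 and 57, the reference point will be the limit of the iterates.

### 1.4. Contributions

Let $\mathrm{Res}^k=\operatorname{dist}(0,T_{KKT}(u^k))$, $\mathrm{Fea}^k=\|Ax^k+By^k-b\|$ and $\mathrm{Val}^k=f(x^k)+g(y^k)$. Let $\mathrm{Val}^*$ be the optimal value of (1).

**Theorem 1.** *Let $\{u^k\}$ be any infinite sequence satisfying (2). Suppose that one of the following holds.*

- **(C1)** *$g$ is piecewise linear-quadratic.*
- **(C2)** *$A$ has full row rank. Either $g$ has the form (3), or $g$ is the indicator of the closed Euclidean unit ball and the optimal multiplier satisfies $B^T\bar\lambda\ne0$.*
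- **(C3)** *$A$ has full row rank, $Q_1\succ0$, and either $B$ has full column rank or $G_2=0$. Assumption 1.3 holds at $\lim_k(x^k,\lambda^k)$, which exists under these matrix conditions.*

*Then there is $\rho\in(0,1)$ such that:*

1. *$\mathrm{Res}^k$, $\mathrm{Fea}^k$ and $|\mathrm{Val}^k-\mathrm{Val}^*|$ are $O(\rho^k)$.*
2. *$(Ax^k,By^k,\lambda^k)$ converges, and $\lim\lambda^k$ solves the dual of (1). If $Q_1\succ0$, then $(x^k,\lambda^k)$ converges to a point of $W$. If $Q_1,Q_2\succ0$, then $u^k$ converges to a point of $\Omega^*$. In each case the error is $O(\rho^k)$.*
3. *Under (C1), (C2), or (C3) with $B$ of full column rank, $\operatorname{dist}(u^k,\Omega^*)=O(\rho^k)$. In these cases there is also a matrix $M\succeq0$, positive definite when $Q_1,Q_2\succ0$, such that*
$$e_k=\operatorname{dist}_M^2(u^k,\Omega^*)+\|y^k-y^{k-1}\|_{G_2}^2$$
*satisfies $e_k\le\rho^2e_{k-1}$ for all large $k$.*

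Table 1 shows that this contains the main result of Yuan et al. (2020, Section 1.4 and Table 2).

| Algorithm | Their hypothesis | Convergent sequence | Case |
|---|---|---|---|
| Original ADMM | structured polyhedricity | $\lambda^k$ | (C1) |
| Linearized ADMM | structured polyhedricity | $(x^k,\lambda^k)$ | (C1) |
| Linearized ADMM | structured subregularity, $A$ onto | $(x^k,\lambda^k)$ | (C3) |
| PADMM-FG, $Q_1,Q_2\succ0$ | structured polyhedricity | $u^k$ | (C1) |
| PADMM-FG, $Q_1,Q_2\succ0$ | structured subregularity, $A$ onto, $B$ injective | $u^k$ | (C3) |

*Table 1: The five cases of Yuan et al. (2020). Each also asserts part 1 of Theorem 1.*

Case (C2) gives their nonpolyhedral applications (Corollary 56 and Theorem 62) with no rank condition on $B$. Cases (C1) and (C2) allow every parameter choice in Algorithm 1, including singular $Q_1$ and $Q_2$.

### 1.5. Insights

- **Algorithmic structure.** One energy inequality serves all the variants, provided that its quadratic form may be degenerate. Hoffman's bound is global, so we never need to bound the components of the iterates that the energy does not control.
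- **Model structure.** All solutions share one value $\bar t$ of $Lx$, and each step lowers the energy by a multiple of $\|Lx^k-\bar t\|^2$. We may therefore count $\|Lx^k-\bar t\|$ as part of the residual. The required error bound then concerns only $\partial g$ and linear equations, and metric subregularity of $T_{KKT}$ is not needed.

As a result, the proof uses no auxiliary algorithm, no description of $f^*$, no equivalences between calmness properties, and no calm intersection theorem. It also quotes no convergence theorem for ADMM.

Several ingredients are borrowed, and we prove them in the form needed. The energy comes from Fortin and Glowinski (1983), Fazel et al. (2013) and Han et al. (2017); the last two retain global strong convexity terms in it. The description of the solution set through $\bar t$ goes back to Luo and Tseng (1992), and is central to Zhou and So (2017) and Yuan et al. (2020). Error bounds imposed only along the iterates appear in Liu et al. (2018) and Jin (2023). Our contribution is the direct combination of these ideas.

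### 1.6. Outline

Section 2 reduces Theorem 1 to an error bound, which Section 3 verifies. Section 4 concludes. The appendices recover two further statements of Yuan et al. (2020) and are not used for Theorem 1.

### 1.7. Notation and Standard Facts

For $G\succeq0$, put $\langle z,z'\rangle_G=z^TGz'$, with seminorm $\|\cdot\|_G$ and distance $\operatorname{dist}_G$. We write $\Delta z^k=z^k-z^{k-1}$. The notation $z^k=O(\varepsilon_k)$ means $\|z^k\|\le C\varepsilon_k$ for all large $k$.

For a closed proper convex $\theta$, we use freely that $\theta^{**}=\theta$, that $\partial\theta^*=(\partial\theta)^{-1}$, and that $\partial\theta$ is monotone with closed graph. We also use three classical facts.

- **(F1)** If the system $Kz\le d$ has solution set $S\neq\varnothing$, there is $C$ with $\operatorname{dist}(z,S)\le C\|(Kz-d)_+\|$ for all $z$ (Hoffman, 1952). If $S=\varnothing$, then $\inf_z\|(Kz-d)_+\|>0$, by Farkas' lemma.
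- **(F2)** If $g$ is convex and piecewise linear-quadratic, then $\operatorname{gph}\partial g$ is a finite union of polyhedra (Rockafellar and Wets, 1998, Proposition 12.30).
- **(F3)** We have $K^T\partial\theta(Kz)\subseteq\partial(\theta\circ K)(z)$, with equality if the range of $K$ meets $\operatorname{ri}\operatorname{dom}\theta$. For $h$ as in Assumption 1.2, $\partial h$ is empty outside $U$ (Rockafellar, 1970, Theorems 23.9 and 26.1).

By (F3), $\partial f(x)=\{L^T\nabla h(Lx)+c\}$ if $Lx\in U$, and $\partial f(x)=\varnothing$ otherwise. Also,

$$B^T\nu\in\partial g(y)\ \Longrightarrow\ By\in\partial\phi(\nu). \tag{4}$$

If $B$ has full column rank, every element of $\partial\phi(\nu)$ arises in this way. By (4), the closed set $W$ contains $(x,\lambda)$ whenever $(x,y,\lambda)\in\Omega^*$.

## 2. Linear Convergence of PADMM-FG under an Error Bound

### 2.1. Roadmap of Analysis

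We first prove the energy inequality, keeping the term that measures the monotonicity of $\partial f$. This term controls $Lx^k$ and leads to a residual $\delta_k$. We then show that $\operatorname{dist}(u^k,\Omega^*)=O(\delta_k)$ implies linear convergence.

### 2.2. The Energy Inequality

For $k\ge1$, put

$$r^k=Ax^k+By^k-b=-\frac{\Delta\lambda^k}{\gamma\beta},\qquad \hat\lambda^k=\lambda^{k-1}-\beta r^k=\lambda^k-(1-\gamma)\beta r^k .$$

The two minimizations in (2) are equivalent to

$$\begin{aligned}
s^k&:=A^T(\hat\lambda^k+\beta B\Delta y^k)-G_1\Delta x^k\in\partial f(x^k),\\
v^k&:=B^T\hat\lambda^k-G_2\Delta y^k\in\partial g(y^k).
\end{aligned}\tag{5}$$

With $H=\operatorname{diag}(G_1,Q_2,(\gamma\beta)^{-1}I)$, we have

$$\|\Delta u^k\|_H^2=\|\Delta x^k\|_{G_1}^2+\|\Delta y^k\|_{G_2}^2+\beta\|B\Delta y^k\|^2+\gamma\beta\|r^k\|^2 .$$

Consequently,

$$\|s^k-A^T\lambda^k\|+\|v^k-B^T\lambda^k\|+\|r^k\|=O(\|\Delta u^k\|_H). \tag{6}$$

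The bound on $\gamma$ is equivalent to $(1-\gamma)^2<2-\gamma$. Fix $a$ strictly between these two numbers, and define $M$ by $\|u\|_M^2=\|u\|_H^2+a\beta\|Ax+By\|^2$. Then $M\succ0$ when $Q_1,Q_2\succ0$. For $\bar u\in\Omega^*$, set

$$\begin{aligned}
E_k(\bar u)&=\|u^k-\bar u\|_M^2+\|\Delta y^k\|_{G_2}^2=\|u^k-\bar u\|_H^2+a\beta\|r^k\|^2+\|\Delta y^k\|_{G_2}^2,\\
D_k(\bar u)&=\langle s^k-A^T\bar\lambda,x^k-\bar x\rangle+\langle v^k-B^T\bar\lambda,y^k-\bar y\rangle .
\end{aligned}$$

Both summands of $D_k$ are nonnegative by monotonicity.

**Lemma 2.** *There is $\eta_0>0$ such that, for all $\bar u\in\Omega^*$ and $k\ge2$,*

$$E_{k-1}(\bar u)-E_k(\bar u)\ge 2D_k(\bar u)+\eta_0\|\Delta u^k\|_H^2 .$$

**Proof.** Substitute (5) into $D_k$ and use $A(x^k-\bar x)=r^k-B(y^k-\bar y)$. This gives

$$D_k(\bar u)=-\langle\Delta u^k,u^k-\bar u\rangle_H-(1-\gamma)\beta\|r^k\|^2+\beta\langle B\Delta y^k,r^k\rangle . \tag{7}$$

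Equivalently,

$$\|u^{k-1}-\bar u\|_H^2-\|u^k-\bar u\|_H^2=2D_k+\|\Delta u^k\|_H^2+2(1-\gamma)\beta\|r^k\|^2-2\beta\langle B\Delta y^k,r^k\rangle .$$

To bound the last term, use $\langle v^k-v^{k-1},\Delta y^k\rangle\ge0$ and $\hat\lambda^k-\hat\lambda^{k-1}=(1-\gamma)\beta r^{k-1}-\beta r^k$, followed by Young's inequality:

$$\begin{aligned}
2\beta\langle B\Delta y^k,r^k\rangle
&\le2(1-\gamma)\beta\langle B\Delta y^k,r^{k-1}\rangle+2\langle\Delta y^{k-1}-\Delta y^k,\Delta y^k\rangle_{G_2}\\
&\le a\beta\|r^{k-1}\|^2+\tfrac{(1-\gamma)^2}{a}\beta\|B\Delta y^k\|^2+\|\Delta y^{k-1}\|_{G_2}^2-\|\Delta y^k\|_{G_2}^2 .
\end{aligned}$$

Together these yield

$$E_{k-1}-E_k\ge2D_k+\|\Delta x^k\|_{G_1}^2+\|\Delta y^k\|_{G_2}^2+\Big(1-\tfrac{(1-\gamma)^2}{a}\Big)\beta\|B\Delta y^k\|^2+(2-\gamma-a)\beta\|r^k\|^2 .$$

Take $\eta_0=\min\{1-(1-\gamma)^2/a,\ (2-\gamma-a)/\gamma\}$. ∎

### 2.3. Eliminating the Loss Function

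**Lemma 3.** *The sequence $Lx^k$ converges to a point $\bar t\in U$. With $\bar s=L^T\nabla h(\bar t)+c$,*

$$\Omega^*=\{u: Lx=\bar t,\ \ A^T\lambda=\bar s,\ \ Ax+By=b,\ \ B^T\lambda\in\partial g(y)\}. \tag{8}$$

*Define $\delta_k=(\|\Delta u^k\|_H^2+\|Lx^k-\bar t\|^2)^{1/2}$. Then $\delta_k\to0$, and there are $\eta>0$ and $k_0$ such that*

$$E_k(\bar u)+\eta\,\delta_k^2\le E_{k-1}(\bar u)\qquad\text{for all }\bar u\in\Omega^*,\ k\ge k_0. \tag{9}$$

*If $Q_1,Q_2\succ0$, then $u^k$ converges to a point of $\Omega^*$.*

**Proof.** Fix $\bar u\in\Omega^*$ and put $\bar t=L\bar x\in U$. Summing Lemma 2 shows that $D_k(\bar u)\to0$ and $\|\Delta u^k\|_H\to0$.

Choose $\sigma,R>0$ such that $\nabla h$ is $\sigma$-strongly monotone on the closed ball of radius $R$ about $\bar t$. The derivative of $h$ along a ray from $\bar t$ is nondecreasing, so

$$\langle\nabla h(t)-\nabla h(\bar t),t-\bar t\rangle\ge\sigma\|t-\bar t\|\min\{\|t-\bar t\|,R\}\qquad(t\in U). \tag{10}$$

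At $t=Lx^k$, the left side is the first summand of $D_k(\bar u)$. Hence $Lx^k\to\bar t$ and $\delta_k\to0$. Since limits are unique, $\bar t$ is the same for every $\bar u\in\Omega^*$, which gives (8).

Once $\|Lx^k-\bar t\|\le R$, inequality (10) gives $D_k(\bar u)\ge\sigma\|Lx^k-\bar t\|^2$ for all $\bar u\in\Omega^*$. Thus (9) holds with $\eta=\min\{\eta_0,2\sigma\}$.

If $Q_1,Q_2\succ0$, then $M\succ0$, so $\{u^k\}$ is bounded. A cluster point $\bar u$ lies in $\Omega^*$ by (5) and (6). The nonincreasing sequence $E_k(\bar u)$ then has a subsequence tending to zero, so $u^k\to\bar u$. ∎

### 2.4. From the Error Bound to the Rate

The error bound we need is

$$\operatorname{dist}(u^k,\Omega^*)=O(\delta_k). \tag{11}$$

**Proposition 4.**

*(a) If (11) holds, there is $\rho\in(0,1)$ such that $e_k\le\rho^2e_{k-1}$ for large $k$, and $\delta_k=O(\rho^k)$.*

*(b) If $\delta_k=O(\rho^k)$ with $\rho\in(0,1)$, then part 1 of Theorem 1 holds. Moreover, $\lambda^k$, $Ax^k$, $By^k$, $Q_1x^k$ and $Q_2y^k$ converge with error $O(\rho^k)$.*

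**Proof.** (a) Taking the infimum over $\bar u$ in (9) gives $e_k+\eta\delta_k^2\le e_{k-1}$. By (11), there is $\kappa>0$ with $e_k\le\kappa\delta_k^2$ for large $k$. Hence $e_k\le\rho^2e_{k-1}$ with

$$\rho=(1+\eta/\kappa)^{-1/2},$$

and $\delta_k^2\le e_{k-1}/\eta=O(\rho^{2k})$.

(b) The bounds on $\mathrm{Res}^k$ and $\mathrm{Fea}^k$ follow from (6). Fix $\bar u\in\Omega^*$. The subgradient inequalities at $(\bar x,\bar y)$ and at $(x^k,y^k)$ give

$$\langle\bar\lambda,r^k\rangle\le\mathrm{Val}^k-\mathrm{Val}^*\le\langle\bar\lambda,r^k\rangle+D_k(\bar u).$$

Here $D_k(\bar u)=O(\delta_k)$ by (7), because $\|u^k-\bar u\|_H$ is bounded.

Finally, the increments $\Delta\lambda^k$, $B\Delta y^k$, $G_1\Delta x^k$, $G_2\Delta y^k$ and $A\Delta x^k=\Delta r^k-B\Delta y^k$ are all $O(\rho^k)$. Summing them proves the last claim. ∎

## 3. Verification of the Error Bound

### 3.1. Roadmap of Analysis

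To prove (11), we use the fact that the iterates nearly satisfy (8).

**Definition 5.** *Let $0\le\varepsilon_k\to0$. A sequence $\{u^k\}$ is* $\varepsilon_k$-approximate *if $\sup_k g(y^k)<\infty$ and there are $v^k\in\partial g(y^k)$ with*

$$\|Lx^k-\bar t\|+\|A^T\lambda^k-\bar s\|+\|Ax^k+By^k-b\|+\|B^T\lambda^k-v^k\|=O(\varepsilon_k).$$

The iterates $\{u^k\}_{k\ge1}$ of (2) are $\delta_k$-approximate. Indeed, $s^k-\bar s=O(\|Lx^k-\bar t\|)$ because $\nabla h$ is Lipschitz near $\bar t$, so (6) gives the estimate. Also, for fixed $\bar u\in\Omega^*$,

$$g(y^k)\le g(\bar y)+\langle v^k,y^k-\bar y\rangle\le g(\bar y)+D_k(\bar u)+\langle\bar\lambda,B(y^k-\bar y)\rangle ,$$

and the right side is bounded by Lemma 2.

If $A$ has full row rank, the equation $A^T\bar\lambda=\bar s$ determines the optimal multiplier. Every $\varepsilon_k$-approximate sequence then satisfies

$$\lambda^k=\bar\lambda+O(\varepsilon_k),\qquad v^k=\bar v+O(\varepsilon_k),\qquad\text{where }\bar v=B^T\bar\lambda. \tag{12}$$

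We treat (C1) and (C2) by Hoffman's bound, and (C3) by constructing a nearby KKT point.

### 3.2. Verification for Polyhedral and Group-Sparse Models

The next lemma is the argument of Robinson (1981), applied to a sequence.

**Lemma 6.** *Let $\{u^k\}$ be $\varepsilon_k$-approximate. Suppose that $\operatorname{gph}\partial g$ contains finitely many polyhedra $P_i$ with $\min_i\operatorname{dist}((y^k,v^k),P_i)=O(\varepsilon_k)$. Then $\operatorname{dist}(u^k,\Omega^*)=O(\varepsilon_k)$.*

**Proof.** In (8), replace $B^T\lambda\in\partial g(y)$ by $(y,B^T\lambda)\in P_i$. This gives finitely many linear systems, all of whose solutions lie in $\Omega^*$. Each $u^k$ satisfies one of them up to an error $O(\varepsilon_k)$. By the second part of (F1), that system is consistent when $k$ is large. The first part of (F1) now gives the claim. ∎

**Proposition 7.** *Under (C1) or (C2), every $\varepsilon_k$-approximate sequence satisfies $\operatorname{dist}(u^k,\Omega^*)=O(\varepsilon_k)$.*

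**Proof.** Under (C1), Lemma 6 applies by (F2). This includes (3) with $q=1$.

In the remaining cases, we find a polyhedron $Y\subseteq(\partial g)^{-1}(\bar v)$ with $\operatorname{dist}(y^k,Y)=O(\varepsilon_k)$. By (12), Lemma 6 then applies with the single polyhedron $Y\times\{\bar v\}$.

*The ball.* For large $k$ we have $v^k\ne0$, so $y^k=v^k/\|v^k\|=\bar v/\|\bar v\|+O(\varepsilon_k)$. Take $Y=\{\bar v/\|\bar v\|\}$.

*The regularizer (3) with $1<q\le2$.* Split each group with $\omega_J=0$ into singletons. Then $g$ is a separable sum of nonnegative blocks. Each is either zero or of the form $\alpha\|\cdot\|_1+\omega\|\cdot\|_q$ with $\alpha\ge0$ and $\omega>0$. We construct $Y$ block by block, taking the whole space for a zero block.

Consider a nonzero block, and drop its index. The sequence $\|y^k\|_q$ is bounded because $\sup_k g(y^k)<\infty$. For $y\ne0$ and $d=y/\|y\|_q$, the inclusion $v\in\partial g(y)$ reads

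$$v_i\in\alpha\,\partial|d_i|+\omega\operatorname{sign}(d_i)|d_i|^{q-1}\qquad\text{for all }i.$$

Solving for $d_i$ shows that, for $y\neq0$,

$$v\in\partial g(y)\iff\frac{y}{\|y\|_q}=\psi(v),\qquad\text{where }\ \psi(v)_i=\operatorname{sign}(v_i)\Big(\frac{(|v_i|-\alpha)_+}{\omega}\Big)^{1/(q-1)}. \tag{13}$$

The map $\psi$ is locally Lipschitz because $q\le2$. There are two cases.

- If $\|\psi(\bar v)\|_q=1$, take $Y=\mathbb R_+\psi(\bar v)$. It lies in the closed set $(\partial g)^{-1}(\bar v)$ by (13). Moreover, $\operatorname{dist}(y^k,Y)\le\|y^k\|_q\,\|\psi(v^k)-\psi(\bar v)\|=O(\varepsilon_k)$.
- Otherwise $\|\psi(v^k)\|_q\ne1$ for large $k$, and (13) forces $y^k=0$. Then $\bar v\in\partial g(0)$ by closedness, and we take $Y=\{0\}$. ∎

This geometry of group norms also underlies the error bounds of Tseng (2010), Zhang et al. (2013) and Zhou et al. (2015).

### 3.3. Verification under the Structured Subregularity Assumption

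The next proof follows the estimates in Proposition 42 of Yuan et al. (2020). One correction of $x^k$ replaces their use of the calm intersection theorem.

**Proposition 8.** *Let $A$ have full row rank and $B$ full column rank. Let $\{u^k\}$ be $\varepsilon_k$-approximate and converge to $\bar u\in\Omega^*$. If Assumption 1.3 holds at $(\bar x,\bar\lambda)$, then $\operatorname{dist}(u^k,\Omega^*)=O(\varepsilon_k)$.*

**Proof.** Since $B^T$ is onto, (12) gives $\nu^k=\bar\lambda+O(\varepsilon_k)$ with $B^T\nu^k=v^k$. By (4), $By^k\in\partial\phi(\nu^k)$, and $By^k\to b-A\bar x$. Calmness of $\partial\phi$ therefore gives $z^k\in\partial\phi(\bar\lambda)$ with

$$z^k=By^k+O(\varepsilon_k)=b-Ax^k+O(\varepsilon_k).$$

Since $A$ is onto, there is $\tilde x^k=x^k+O(\varepsilon_k)$ with $b-A\tilde x^k=z^k$. Thus $\tilde x^k\in X(p^k)$ for $p^k=L\tilde x^k-\bar t=O(\varepsilon_k)$, and $\tilde x^k\to\bar x$. Calmness of $X$ gives $\hat x^k\in X(0)$ with $\hat x^k=x^k+O(\varepsilon_k)$.

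Now $b-A\hat x^k\in\partial\phi(\bar\lambda)$. By the statement following (4), it equals $B\hat y^k$ for some $\hat y^k$ with $B^T\bar\lambda\in\partial g(\hat y^k)$. Hence $(\hat x^k,\hat y^k,\bar\lambda)\in\Omega^*$ by (8). Finally, $B(\hat y^k-y^k)=O(\varepsilon_k)$ and $B$ is injective, so this KKT point is within $O(\varepsilon_k)$ of $u^k$. ∎

**Remark 9 (Reduction to $B=I$).** When $G_2=0$, a standard change of variable is available (see, e.g., Yan and Yin, 2016). By (4) and (5), $\hat\lambda^k\in\partial\phi^*(By^k)$. So $(x^k,By^k,\lambda^k)$ satisfies (5), and hence (2), for the *reduced problem*

$$\min_{x,z}\ f(x)+\phi^*(z)\quad\text{s.t.}\quad Ax+z=b .$$

Its KKT set is $\{(x,b-Ax,\lambda):(x,\lambda)\in W\}$, which is nonempty. The reduction does not change $\delta_k$. Since $\phi^{**}=\phi$, it does not change $W$ or Assumption 1.3 either.

### 3.4. Proof of Theorem 1

Under (C1) or (C2), Proposition 7 gives (11). Under (C3) with $B$ of full column rank, $Q_1,Q_2\succ0$, so $u^k$ converges by Lemma 3 and Proposition 8 gives (11). In these cases Proposition 4(a) proves part 3, and also

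$$\delta_k=O(\rho^k),\qquad\operatorname{dist}((x^k,\lambda^k),W)\to0. \tag{14}$$

Under (C3) with $G_2=0$, apply the same argument to the reduced problem. It shows that $(x^k,\lambda^k)$ converges, and it again gives (14).

Proposition 4(b), applied to the original sequence, now yields part 1 and all the rates in part 2. It remains to identify the limits.

If $(x,\lambda)\in W$, then $Ax\in\partial(f^*\circ A^T)(\lambda)$ and $b-Ax\in\partial\phi(\lambda)$. So $\lambda$ minimizes the dual objective $f^*(A^T\lambda)+\phi(\lambda)-\langle b,\lambda\rangle$. Both $W$ and the dual solution set are closed, so (14) identifies the limits of $\lambda^k$ and $(x^k,\lambda^k)$. Lemma 3 identifies the limit of $u^k$. ∎

## 4. Conclusions

Keeping $\|Lx^k-\bar t\|^2$ in the energy inequality reduces the linear convergence of all three ADMM variants to an error bound for the system (8). For the concrete models considered here, that bound is Hoffman's. The rate is $\rho=(1+\eta/\kappa)^{-1/2}$, with $\eta$ given by Lemmas 2 and 3 and $\kappa$ by the error bound. We have not optimized these constants or compared them with the moduli computed in Section 3.5 of Yuan et al. (2020).

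## Appendix A. One-Step Contraction for the Linearized ADMM

In proving their Theorem 55, Yuan et al. (2020, inequality (56)) obtain a contraction in a weighted distance. It also follows from Section 3, using the proximal point form of He and Yuan (2012).

**Proposition 10.** *For the linearized ADMM, put*

$$w^k=(x^{k+1},\lambda^k),\qquad N=\begin{pmatrix}\tau I&-A^T\\-A&\beta^{-1}I\end{pmatrix}\succ0 .$$

*Under (C1), (C2) or (C3), there is $\rho<1$ with $\operatorname{dist}_N(w^k,W)\le\rho\operatorname{dist}_N(w^{k-1},W)$ for large $k$.*

**Proof.** Here (5) gives $v^k=B^T\lambda^k$ and

$$-N\Delta w^k=\big(s^{k+1}-A^T\lambda^k,\ Ax^{k+1}+By^k-b\big). \tag{15}$$

Let $\bar w=(\bar x,\bar\lambda)\in W$. Lemma 3 for the reduced problem gives $L\bar x=\bar t$. By (4), (10) and the monotonicity of $\partial\phi$, for $k\ge k_0$,

$$-\langle\Delta w^k,w^k-\bar w\rangle_N=\langle s^{k+1}-\bar s,x^{k+1}-\bar x\rangle+\langle By^k-(b-A\bar x),\lambda^k-\bar\lambda\rangle\ge\sigma\|Lx^{k+1}-\bar t\|^2 .$$

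With $\varepsilon_k^2=\|\Delta w^k\|_N^2+2\sigma\|Lx^{k+1}-\bar t\|^2$, it follows that

$$\operatorname{dist}_N^2(w^k,W)+\varepsilon_k^2\le\operatorname{dist}_N^2(w^{k-1},W).$$

In particular $\varepsilon_k\to0$, and by (15) the sequence $(x^{k+1},y^k,\lambda^k)$ is $\varepsilon_k$-approximate. Proposition 7, or Proposition 8 for the reduced problem, gives $\operatorname{dist}_N(w^k,W)=O(\varepsilon_k)$. Conclude as in Proposition 4(a). ∎

## Appendix B. Metric Subregularity of the KKT Mapping

The subregularity assertions in Theorems 59, 61 and 62 of Yuan et al. (2020) follow from Section 3 by the standard argument of Luo and Tseng (1992).

**Proposition 11.** *Let $\bar u\in\Omega^*$. Assume (C1), or (C2), or that $A$ has full row rank, $B$ has full column rank and Assumption 1.3 holds at $(\bar x,\bar\lambda)$. Then there is $C$ with $\operatorname{dist}(u,\Omega^*)\le C\operatorname{dist}(0,T_{KKT}(u))$ for all $u$ near $\bar u$.*

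**Proof.** Otherwise there are points $u^k\to\bar u$ and $\xi^k\in T_{KKT}(u^k)$ with $d_k:=\operatorname{dist}(u^k,\Omega^*)>0$ and $\|\xi^k\|=o(d_k)$. Let $\tilde u^k$ be a point of $\Omega^*$ nearest to $u^k$. By (8), (10) and the monotonicity of $\partial g$, for large $k$,

$$\sigma\|Lx^k-\bar t\|^2\le\langle\xi^k,u^k-\tilde u^k\rangle=o(d_k^2).$$

So $\varepsilon_k:=\|\xi^k\|+\|Lx^k-\bar t\|=o(d_k)$. The sequence is $\varepsilon_k$-approximate: take $v^k=B^T\lambda^k+\xi^k_2$, and note that $g(y^k)\le g(\bar y)+\langle v^k,y^k-\bar y\rangle$ is bounded above. Proposition 7 or 8 then gives $d_k=O(\varepsilon_k)=o(d_k)$, a contradiction. ∎

## References

W. Deng and W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. *Journal of Scientific Computing*, 66(3):889–916, 2016.

L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

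M. Fazel, T. K. Pong, D. Sun, and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. *SIAM Journal on Matrix Analysis and Applications*, 34(3):946–977, 2013.

M. Fortin and R. Glowinski. On decomposition-coordination methods using an augmented Lagrangian. In *Studies in Mathematics and Its Applications*, volume 15, pages 97–146. Elsevier, 1983.

D. Han, D. Sun, and L. Zhang. Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Mathematics of Operations Research*, 43(2):622–637, 2017.

B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM Journal on Imaging Sciences*, 5(1):119–149, 2012.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

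M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Mathematical Programming*, 162:165–199, 2017.

Q. Jin. On convergence rates of proximal alternating direction method of multipliers. arXiv:2310.06211, 2023.

Y. Liu, X. Yuan, S. Zeng, and J. Zhang. Partial error bound conditions and the linear convergence rate of the alternating direction method of multipliers. *SIAM Journal on Numerical Analysis*, 56(4):2095–2123, 2018.

Z.-Q. Luo and P. Tseng. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM Journal on Control and Optimization*, 30(2):408–425, 1992.

S. M. Robinson. Some continuity properties of polyhedral multifunctions. In *Mathematical Programming at Oberwolfach*, pages 206–214. Springer, 1981.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

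P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Mathematical Programming*, 125:263–295, 2010.

K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.

M. Yan and W. Yin. Self equivalence of the alternating direction method of multipliers. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

W. Yang and D. Han. Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. *SIAM Journal on Numerical Analysis*, 54(2):625–640, 2016.

X. Yuan, S. Zeng, and J. Zhang. Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis. *Journal of Machine Learning Research*, 21(83):1–75, 2020.

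H. Zhang, J. Jiang, and Z.-Q. Luo. On the linear convergence of a proximal gradient method for a class of nonsmooth convex minimization problems. *Journal of the Operations Research Society of China*, 1(2):163–186, 2013.

Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming*, 165:689–728, 2017.

Z. Zhou, Q. Zhang, and A. M.-C. So. $\ell_{1,p}$-norm regularization: error bounds and convergence rate analysis of first-order methods. In *Proceedings of the 32nd International Conference on Machine Learning*, pages 1501–1510, 2015.
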